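# Polynomial-time inference of the nonlinear drift of a high-dimensional diffusion under row-sparsity alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe one trajectory of $d$ Ornstein-Uhlenbeck processes coupled by unknown smooth, bounded, nonlinear interactions. Each coordinate is driven by at most $s$ coordinates, but may itself drive any number of them. We recover the interaction graph exactly from a trajectory of length $O(\log d)$, in $O(d^3\log^2 d)$ operations. The exponent does not depend on $s$, which is believed to be impossible in regression. Nothing is assumed on out-degrees, mixing, reversibility, restricted eigenvalues or the form of the interactions. Without a lower bound on edge strengths, the drift is still estimated to any fixed average accuracy. Conversely, if row-sparsity is relaxed to an $\ell^1$ bound on the rows, finding the strong edges is as hard as learning sparse parities with noise, even from a trajectory of length $d^{1/4}$.

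## 1 Introduction

Networks of mean-reverting diffusions model interbank lending, gene regulation and neural activity. A unit usually reacts to few others, while one unit, such as a core bank or a master regulator, may act on most of the network. The natural assumption is therefore *row-sparsity*, which bounds in-degrees only.

Gaïffas and Matulewicz [GM17] studied row-sparse linear drifts. They observed that the process supplies its own restricted eigenvalue property, whereas polynomial-time methods for regression need it as an assumption [ZWJ14]. They presented their work as a first step towards general high-dimensional diffusions.

For nonlinear drifts the computational obstacle is more severe. Searching over parent sets costs about $d^s$ operations. In regression with independent observations a cost $d^{\Omega(s)}$ appears unavoidable, because the function $\prod_{j\in S}\sin x_j$ encodes a noisy parity. We show that row-sparse diffusions escape this barrier too, and that their $\ell^1$ relaxation does not.

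### 1.1 Related work

The linear theory was sharpened in [CMP20] and extended to Lévy noise in [DS22, DJ26]. Support recovery under an irrepresentability condition is studied in [BIM10, BI13]. For nonlinear drifts, [CMP22] analyses the Lasso in a given parametric family, and [OK24] bounds the risk of neural network estimators. Neither avoids the cost of searching over interactions of order $s$.

The closest results concern discrete dynamics. Juntas can be learned from a known random walk [BMOS05], and graphical models from Glauber dynamics [BGS18, SWMM26]. Gaitonde, Moitra and Mossel [GMM24] bypass the parity barrier for Glauber dynamics on undirected graphs of bounded degree. We borrow their idea of multiplying nearby statistics to estimate a squared local influence. Their method tests each edge separately. Our local statistics can miss edges, and one hub can put all nodes within distance two of each other, so a global argument is needed.

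The curl and the potential used below come from the reciprocal characteristics of a diffusion [Cla91]. Our inclusion–exclusion step is that of the Hammersley–Clifford theorem. Planting a parity in a density is standard, see [KM17].

### 1.2 The model, main assumptions and tools

We observe on $[0,T]$ the solution of
$$dX^k_t=b_k(X_t)\,dt+dW^k_t,\qquad b_k(x)=-x_k+f_k(x),\qquad k\in[d],\tag{1.1}$$
where $W$ is a standard Brownian motion and $d\ge2$. Let $S_k=\{k\}\cup\{j:\partial_jf_k\not\equiv0\}$, and call the elements of $S_k\setminus\{k\}$ the parents of $k$. Put $\|g\|_*=\sup_xe^{-|x|^2}|g(x)|$. Fix $s\ge2$, $L\ge1$ and $\kappa\in(0,1/2]$. A parent $j$ of $k$ is *strong* if $\|\partial_jf_k\|_*\ge\kappa$.

- **(H1)** $|S_k|\le s$ for every $k$.
- **(H2)** Each $f_k$ is $C^{20}$, with $|\partial^\alpha f_k|\le L$ for $0\le|\alpha|\le20$. The point $X_0$ is deterministic and $|X_0|_\infty\le L$.
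- **(H3)** Every parent is strong.

The generator $\mathcal L=\sum_k(b_k\partial_k+\frac12\partial_k^2)$ is unknown, but it can be emulated by time differences along the path. Functions are identified with multiplication operators. Given a fitted drift $\hat b$, put $r=b-\hat b$ and
$$D_k=[\mathcal L,x_k]=\partial_k+b_k,\qquad E_k=D_k-\hat b_k=\partial_k+r_k.$$
The two central quantities are the residual curl and the residual potential,
$$F_{jk}=[E_k,E_j]=\partial_kr_j-\partial_jr_k,\qquad q=\sum_kq_k,\quad q_k=\hat b_kr_k+\tfrac12r_k^2+\tfrac12\partial_kr_k.$$
For $i,j,k\in[d]$ define
$$G^0_{jk}=\mathbf 1_{j=k}[\mathcal L,E_j]+(\partial_j\hat b_k)E_k-F_{jk}D_k-\tfrac12[E_k,F_{jk}],\qquad G^i_{jk}=[E_i,G^0_{jk}].$$
With the convention that $\partial_0$ is the identity,
$$\sum_kG^i_{jk}=\partial_i\partial_jq,\qquad 0\le i\le d.\tag{1.2}$$
Indeed, $[\mathcal L,E_j]=(\mathcal Lr_j)+\sum_k(F_{jk}-\partial_j\hat b_k)\partial_k$, so the first-order terms of $\sum_kG^0_{jk}$ cancel. What remains is $\sum_k(r_k\partial_j\hat b_k+b_k\partial_jr_k+\frac12\partial_j\partial_kr_k)=\partial_jq$. Commuting with $E_i$ gives the case $i\ge1$.

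These quantities do not display the graph. For $b=-Ax$ and $\hat b=0$, they give $A-A^\top$ and $A^\top A$, and both may vanish at an entry where $A$ does not.

**Notation.** We write $x_J$ for the restriction of $x$ to $J\subset[d]$, and $\nu(g)=\int g\,d\nu$. The measure $\gamma$ is $N(0,(1-e^{-2})/2)^{\otimes d}$. The function $I_ig$ is the primitive of $g$ in $x_i$ that vanishes at $x_i=0$.

### 1.3 Main results and organization of the paper

Section 2 defines the estimator. Its main result is Theorem 1, on exact recovery of the graph. Theorem 2 is an error bound without (H3). Section 3 states the hardness result, Theorem 3. Section 4 concludes and Section 5 contains the proofs.

## 2 Support recovery and error bounds

The estimator uses an integer $M$ and small positive parameters $\lambda,\theta,\theta',\varepsilon,h$, with $h\le1/8$. Let $n=\lfloor T\rfloor-1$.

**Statistics.** A *monomial* is an operator $w=\varphi_0\mathcal L\varphi_1\cdots\mathcal L\varphi_p$, where $p\le8$ and the functions $\varphi_m$ are known. Set
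$$\zeta_p(t)=\varphi_p(X_t),\qquad\zeta_{m-1}(t)=\varphi_{m-1}(X_t)\,\frac{\zeta_m(t+h)-\zeta_m(t)}h.$$
Let $\langle w\rangle$ be the average over $t=1,\dots,n$ of $\zeta_0(t)$ clipped to $[-h^{-17},h^{-17}]$. The operators $F_{jk}^2$ and $G^i_{jk}G^i_{jl}$ expand into boundedly many monomials, and we define $\langle\cdot\rangle$ on them term by term.

**Fits.** For $|S|\le s$, let $\mathcal N_S$ be a finite $\varepsilon$-net, for $\|\cdot\|_*$, inside the set of functions of $x_S$ that satisfy (H2). For $S\ni k$ put
$$\ell_k(S)=\min_{g\in-x_k+\mathcal N_S}\langle g^2-2g\mathcal Lx_k\rangle+\lambda|S|.$$
The algorithm maintains sets $\hat S_k$, initially $\{k\}$. The function $\hat b_k$ is the minimizer $g$ for $S=\hat S_k$.

**One round.**

1. Compute $\alpha_{jk}=\langle F_{jk}^2\rangle$ and $N_j=\{k:j\in\hat S_k\text{ or }\alpha_{jk}\ge\theta'\}$. For $0\le i\le d$, let $\beta^i_j$ be the sum of those numbers $\langle G^i_{jk}G^i_{jl}\rangle$, $k,l\in N_j$, whose absolute value is at least $\theta'$.
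2. Let $\mathcal A_0=\{j:\beta^0_j\ge\theta\text{ or }\max_k\alpha_{jk}\ge\theta\}$ and $\mathcal A_{m+1}=\bigcup_{k\in\mathcal A_m}\hat S_k$. The *active set* is $\mathcal A=\mathcal A_M$.
3. Let $\mathcal E$ consist of the pairs $\{j,k\}$ with $\alpha_{jk}\ge\theta$ or $\min(\beta^k_j,\beta^j_k)\ge\theta$. The graph $H$ has the edges $\mathcal E$ and the edges $\{k,j\}$ with $k\in\mathcal A$, $j\in\hat S_k\setminus\{k\}$. Let $H^\circ$ be the subgraph induced by the vertices of degree at most $\Delta=2sM+s+2Ms^{M+2}$.
4. If $k\notin H^\circ$, let $\mathcal C_k=\hat S_k$. Otherwise let $\mathcal C_k$ be the union of $\hat S_k$, the neighbours of $k$ in $H$, and the ball of radius $2^M$ around $k$ in $H^\circ$. Replace $\hat S_k$ by a minimizer of $\ell_k(S)$ over $k\in S\subset\mathcal C_k$, $|S|\le s$.

We count real arithmetic operations. Up to relabelling, the nets form a fixed finite list of functions. Evaluating one of them, or one of its derivatives, counts as one operation.

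**Theorem 1.** *There are tuning parameters and a constant $K$, depending only on $(s,L,\kappa)$, with the following property. Assume (H1)–(H3), let $\epsilon_0\in(0,1)$ and let $T\ge K\log(d/\epsilon_0)$. With probability at least $1-\epsilon_0$, after $\lfloor\log_2d\rfloor+1$ rounds,*
$$\hat S_k=S_k\quad\text{for all }k\in[d],$$
*and at most $Kd^3T\log d$ operations have been used.*

The proof is in Section 5.2. Each round halves the number of wrong rows, although the algorithm does not know which rows are wrong. First, the sum (1.2) may have $d$ terms, but correct rows contribute only boundedly many, so thresholding estimates it. Second, a comparison with the fitted dynamics shows that the active set contains almost all wrong rows and is not much larger. Degrees are then counted relative to this set, so a hub stops being an obstacle once few of its children are active. Third, a comparison with independent replicas shows that most missing parents are nearby in $H^\circ$.

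The order $\log d$ is optimal. Take $f_1=\kappa\sin(\sum_{j\in S}x_j)$, with $S\subset\{2,\dots,d\}$ and $|S|=s-1$, and take the other $f_k$ equal to zero. Each such law is within Kullback–Leibler divergence $\kappa^2T/2$ of the law with $f=0$. By Fano's inequality, every method errs for some $S$ with probability at least $1-(\kappa^2T/2+\log2)/\log\binom{d-1}{s-1}$.

The next result is a nonlinear counterpart of the Frobenius bound of [GM17].

**Theorem 2.** *For every $\epsilon>0$ there are tuning parameters and a constant $K$, depending only on $(s,L,\epsilon)$, with the following property. Assume (H1)–(H2) and $T\ge K\log(d/\epsilon_0)$. Run one round with $\mathcal A=[d]$. With probability at least $1-\epsilon_0$, this takes at most $Kd^3T$ operations and*
$$\frac1d\sum_k\|\hat b_k-b_k\|_*\le\epsilon.$$

## 3 Hardness under an $\ell^1$ constraint

Guarantees for the Lasso usually survive, with slower rates, when sparsity is replaced by an $\ell^1$ bound. The corresponding relaxation of (H1)–(H2) is the following.

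- **(H1′)** $|X_0|_\infty\le L$, and $\sum_{j_1,\dots,j_m}\|\partial_{j_1}\cdots\partial_{j_m}f_k\|_\infty\le L$ for all $k$ and $0\le m\le20$.

To *find the strong edges* means to output a set of pairs $(j,k)$, $j\ne k$, that contains all pairs with $\|\partial_jf_k\|_*\ge\kappa$ and none with $\partial_jf_k\equiv0$.

In the noisy $s$-parity problem, one must find a set $S\subset[p]$ of size $s$ from independent samples of the law $2^{-p}(1+\frac12\prod_{j\in S}\sigma_j)$ on $\{\pm1\}^p$. The best known algorithms take time $p^{\Omega(s)}$ [Val15]. It is a standard conjecture that no exponent independent of $s$ is possible.

**Theorem 3.** *Suppose there is a constant $A$ such that, for all $L$ and $\kappa$, some algorithm finds the strong edges of (1.1) under (H1′), with probability at least $2/3$ for large $d$, in $O(d^A)$ operations, from $O(d^A)$ equally spaced observations in $[0,d^{1/4}]$. Then there is a constant $A'$ such that, for every $s$, noisy $s$-parity is solved in $O(p^{A'})$ operations, with probability at least $1/2$ for large $p$.*

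The reduction, given in Section 5.4, may draw Gaussian variables at unit cost. It shows that continuity of paths, smoothness and unit noise do not by themselves remove the parity barrier.

## 4 Conclusion

Row-sparsity alone makes smooth nonlinear networks of the form (1.1) learnable in fixed polynomial time from a trajectory of logarithmic length. Under the parity conjecture, its convex relaxation does not.

Our constants come partly from compactness and are very large, so the algorithm is not meant for practical use. We did not try to reduce the number of derivatives. Good dependence on $s$ and $\kappa$, unbounded couplings, and a bound on the worst row without (H3) remain open.

## 5 Proofs

The letter $C$ denotes constants depending only on $(s,L)$. Parameters are chosen in the order $\kappa,\lambda,M,\theta,\theta',\varepsilon,h$. We write $o_\theta(1)$ for a quantity that tends to zero with $\theta$, when the earlier parameters are fixed and the later ones are small enough. The convergence is uniform in $d$, the drift and the fits. We use the same notation for the other parameters.

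### 5.1 Tame functions and admissible processes

An *envelope* is a function $\Gamma(1+|x_J|)^\Gamma$ with $|J|\le\Gamma$. A function of $x_J$ is *tame of order $m$* if its derivatives of orders $0,\dots,m$ are bounded by this envelope. The bound $\Gamma$ will depend only on $(s,L)$, except for derivatives of $q$, where it also depends on $M$. By (H1)–(H2), $\mathcal L$ maps tame functions of order $m\in[2,20]$ to tame functions of order $m-2$.

A probability measure $\nu$ is *confined* if $\nu(e^{|x_i|})\le C_0:=4e^L$ for every $i$.

**Lemma 1.** *For a sequence of tame functions $g$ with fixed $\Gamma$ and fixed order $m\ge1$, the following are equivalent:*

1. $\|g\|_*\to0$;
2. $\gamma(g^2\wedge1)\to0$;
3. $\sup\nu(g^2)\to0$, *the supremum being over confined $\nu$.*

*We then call $g$ negligible. Properties 1 and 3 pass to derivatives of order less than $m$, to $I_ig$, and to products with tame functions.*

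*Proof.* After relabelling, the functions are defined on a fixed Euclidean space. They are precompact in $C^{m-1}_{\rm loc}$ by the Arzelà–Ascoli theorem. Their growth is uniformly polynomial, so each property is equivalent to local uniform convergence to zero. This convergence then holds in $C^{m-1}_{\rm loc}$. ∎

A process $Y$ is *admissible* if each coordinate is of one of two types.

- A *moving* coordinate solves $dY^k=(-Y^k+u^k_t)dt+dB^k$, with $u^k$ adapted, $|u^k|\le L$ and $|Y^k_0|\le L$. The $B^k$ are independent Brownian motions in a common filtration $(\mathcal F_t)$.
- A *frozen* coordinate is constant. It equals $0$ or $z_k$, where $z\sim\gamma$ is $\mathcal F_0$-measurable.

Put $Z^k_t=\int_0^te^{u-t}dB^k_u$. For any starting point, the equation of a moving coordinate gives
$$|Y^k_t|\le\max(|Y^k_0|,L)+|Z^k_t|.\tag{5.1}$$
Since $\mathbb Ee^{|Z^k_t|}\le3$, admissible processes have confined marginals. Let $L_m=\log(2mC_0)$ and $c_m=\frac12e^{-m(L+L_m)^2}$.

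**Lemma 2.** *Let $0\le g\le1$ depend on $x_J$, with $|J|\le m$. Let $Y$ be admissible with the coordinates in $J$ moving, and let $t\ge1$. Then*
$$\mathbb E[g(Y_t)\mid\mathcal F_{t-1}]\ge2c_m\gamma(g)^2\quad\text{on }\{|Y^J_{t-1}|_\infty\le L_m\}.$$
*Moreover $\mathbb Eg(Y_t)\ge c_m\gamma(g)^2$, even if some coordinates in $J$ are frozen at $z$.*

*Proof.* Put $y=Y^J_{t-1}$. The process $Y^J_{t-1+u}-(1-u)y$, $0\le u\le1$, goes from $0$ to $Y^J_t$. It solves the Ornstein-Uhlenbeck equation with an extra drift whose entries are bounded by $L+L_m$. Without that drift its final law would be $\gamma$. Girsanov's theorem and the Cauchy–Schwarz inequality give the first claim. The event has conditional probability at least $1/2$ given $z$. Conditioning on $z$ and using Jensen's inequality gives the second claim. ∎

By Lemma 1, there is $a\in(0,\kappa]$, depending only on $(s,L,\kappa)$, such that
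$$c_{2s}\,\gamma(g^2\wedge1)^2\ge4a\tag{5.2}$$
whenever $g$ has at most $2s$ variables, has derivatives of orders $0,\dots,20$ bounded by $2L$, and satisfies $\max_j\|\partial_jg\|_*\ge\kappa$. We set $\lambda=a/(2s)$.

Let $\mu$ be the empirical measure of $X_1,\dots,X_n$ after every coordinate is clipped to $[-1/h,1/h]$.

**Lemma 3.** *Fix $\Gamma$ and $\varepsilon$, and let $h$ be small enough. If $T\ge K\log(d/\epsilon_0)$ with $K$ large enough, then with probability at least $1-\epsilon_0$:*

- **(P1)** *$\mu$ is confined;*
- **(P2)** *$\mu(g^2)\ge c_m\gamma(g^2\wedge1)^2-\varepsilon$ for every tame $g$ of order $1$ and bound $\Gamma$ with at most $m$ variables;*
- **(P3)** *$|\langle w\rangle-\mu(w1)|\le\varepsilon$ for every monomial $w$ that the algorithm can use, whatever the fits.*

The proof is in Section 5.5. In Sections 5.2 and 5.3 we work on this event and treat the fits as deterministic. All processes used there live on a separate probability space.

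### 5.2 Proof of Theorem 1 (exact recovery)

**Lemma 4.** *If $\hat S_k=S_k$, then $\hat b_k-b_k$ is negligible as $\varepsilon\to0$. Under (H3), $S_k$ is the unique minimizer of $\ell_k$ among all sets $S\ni k$ with $|S|\le s$.*

*Proof.* By (P3),
$$\langle g^2-2g\mathcal Lx_k\rangle=\mu((g-b_k)^2)-\mu(b_k^2)+O(\varepsilon).\tag{5.3}$$
For $S=S_k$, the minimum of $\mu((g-b_k)^2)$ is $o_\varepsilon(1)$ by (P1) and Lemma 1. The first claim follows from (P2).

If $S\supsetneq S_k$, then $\ell_k(S)-\ell_k(S_k)\ge\lambda-o_\varepsilon(1)$. If $S$ misses a strong parent, this difference is at least $4a-s\lambda-o_\varepsilon(1)$ by (P2) and (5.2). ∎

Consider one round, and let $U$ be a set containing every $k$ with $\hat S_k\ne S_k$. For the analysis, we replace $\hat b_k$ by $b_k$ for $k\notin U$ in the definitions of $r,F,q,G$. The statistics $\alpha,\beta$ remain those computed by the algorithm. A monomial is multilinear in its multipliers, which are tame of order 19, and it contains $\mathcal L$ at most eight times. By Lemmas 1 and 4, (P3) therefore holds for the modified operators with error $o_\varepsilon(1)$.

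Now $r_k=q_k=0$ for $k\notin U$, and $r_k,q_k$ depend only on the coordinates in $Q_k=S_k\cup\hat S_k$. Let $n_j=\#\{k\in U:j\in Q_k\}$. Call $j$ *light* if $n_j\le M$, and *heavy* otherwise. Since $\sum_jn_j\le2s|U|$, at most $2s|U|/M$ nodes are heavy. For light $j$, the functions $\partial_i\partial_jq$ are tame.

**Lemma 5.** *For all $j,k$ we have $|\alpha_{jk}-\mu(F_{jk}^2)|\le\theta'/2$. For light $j$ and $0\le i\le d$,*
$$|\beta^i_j-\mu((\partial_i\partial_jq)^2)|\le\theta/2.$$

*Proof.* The first claim follows from (P3). By (1.2),
$$\mu((\partial_i\partial_jq)^2)=\sum_{k,l}\mu(G^i_{jk}G^i_{jl}1).$$
We show that few terms are nonzero. For $l\ne j$ we have $G^0_{jl}=v\partial_l+u$, where
$$v=\partial_j\hat b_l-F_{jl},\qquad u=r_l\partial_j\hat b_l-b_lF_{jl}-\tfrac12\partial_lF_{jl}.$$
For $i\ge1$ this gives $G^i_{jl}=(\partial_iv)\partial_l-v\,\partial_lr_i+\partial_iu$. Put $Q_0=\emptyset$. If $g$ depends on $x_J$, it follows that $G^i_{jl}g=0$ unless
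$$l\in J\cup Q_i\cup Q_j\cup\{l'\in U:j\in Q_{l'}\}.$$
Each $G^i_{jl}1$ has at most $C$ variables. Hence at most $CM^2$ of the functions $G^i_{jk}G^i_{jl}1$ are nonzero.

The estimate of a zero function is $o_\varepsilon(1)$, so the threshold discards it. A nonzero function with $k,l\in N_j$ causes an error of at most $2\theta'$.

If $k\notin N_j$, then $k\ne j$, $\partial_j\hat b_k=0$ and $\mu(F_{jk}^2)\le2\theta'$. By (P2) and Lemma 1, the coefficients of $G^i_{jk}$ are negligible as $\theta'\to0$. The same holds for $l\notin N_j$. So each omitted term is $o_{\theta'}(1)$, and the total error is $CM^2o_{\theta'}(1)\le\theta/2$. ∎

We record three consequences.

- **(T1)** If $n_j=0$, then $\partial_jq$ and all $F_{jk}$ vanish, so $j\notin\mathcal A_0$. Hence $|\mathcal A_0|\le2s|U|$ and $|\mathcal A|\le2s^{M+1}|U|$.
- **(T2)** An edge of $\mathcal E$ with a light endpoint is contained in some $Q_l$ with $l\in U$. So a light node has at most $2sM$ neighbours in $\mathcal E$.
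- **(T3)** By (P2), $F_{jk}$ is negligible as $\theta\to0$ if $\alpha_{jk}<\theta$. So is $\partial_i\partial_jq$ if $j$ is light and $\beta^i_j<\theta$.

We next turn (T3) into a statement about paths. Let $\tau=1/\theta\ge2$. For admissible $Y$ define, with a Stratonovich integral,
$$\mathcal R_k(Y)=\frac1\tau\,\mathbb E\Big[\int_0^\tau r_k(Y)\circ dY^k-\int_0^\tau q_k(Y)\,dt\Big],\qquad\mathcal R=\sum_{k\in U}\mathcal R_k.$$
The number $\mathcal R_k(Y)$ depends only on the law of $Y^{Q_k}$, and $|\mathcal R_k(Y)|\le C$. If $Y^k$ is moving with drift $v_t$, conversion to an Itô integral gives
$$\mathcal R_k(Y)=\frac1{2\tau}\,\mathbb E\int_0^\tau\Big[(v_t-\hat b_k(Y_t))^2-(v_t-b_k(Y_t))^2\Big]dt.\tag{5.4}$$
Let $\pi_iY$ be $Y$ with coordinate $i$ frozen at zero. For a functional $\Phi$, put $\delta_i\Phi(Y)=\Phi(Y)-\Phi(\pi_iY)$.

**Lemma 6.** *The following hold uniformly over admissible $Y$.*

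(a) *If $i$ is light and $i\notin\mathcal A_0$, then $\delta_i\mathcal R(Y)=o_\theta(1)$.*

(b) *Let $i\ne j$ be light with $\{i,j\}\notin\mathcal E$. If no moving coordinate is an $\mathcal E$-neighbour of both, then $\delta_j\delta_i\mathcal R(Y)=o_\theta(1)$.*

*Proof.* The one-form $\omega=\sum_kr_kdx_k$ satisfies
$$\omega-\pi_i^*\omega=r_i\,dx_i+\sum_{k\ne i}(I_i\partial_ir_k)\,dx_k=d(I_ir_i)-\sum_{k\ne i}(I_iF_{ik})\,dx_k.$$
By the Stratonovich chain rule,
$$\tau\,\delta_i\mathcal R(Y)=\mathbb E\Big[I_ir_i(Y_t)\Big|_0^\tau-\sum_{k\ne i}\int_0^\tau I_iF_{ik}(Y)\circ dY^k-\int_0^\tau I_i\partial_iq(Y)\,dt\Big].$$
The boundary term is at most $C=C\theta\tau$ in absolute value. The sum has at most $M+2s$ nonzero terms. For a negligible $g$, both $\mathbb E\int_0^\tau g(Y)\circ dY^k$ and $\mathbb E\int_0^\tau g(Y)dt$ are $o(1)\tau$, by Lemma 1 and the Cauchy–Schwarz inequality. Thus (a) follows from (T3).

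Now apply $\delta_j$ to the identity. The term $k=j$ is unchanged, and $F_{ij}$ is negligible. The last integrand becomes $I_jI_i\partial_j\partial_iq$, which is negligible. For a moving $k\ne i,j$, the integrand becomes $I_jI_i\partial_jF_{ik}$. One of $F_{ik}$ and $F_{jk}$ is negligible, and
$$\partial_jF_{ik}=\partial_iF_{jk}+\partial_kF_{ij}.$$
So $\partial_jF_{ik}$ is negligible in both cases. This proves (b). ∎

The next lemma shows that the active set locates the wrong rows.

**Lemma 7.** *If every $k\in U$ has a strong parent outside $\hat S_k$, then*
$$|U\setminus\mathcal A|\le\Big(\frac C{aM}+o_\theta(1)\Big)|U|.$$

*Proof.* The sets $\mathcal A_m$ increase, so some $m<M$ satisfies $|U\cap(\mathcal A_{m+1}\setminus\mathcal A_m)|\le|U|/M$. Let $\Pi$ be the union of $\mathcal A_{m+1}$ and the heavy nodes.

Let $X$ solve (1.1). Define $Y^k=X^k$ for $k\in\Pi$, and
$$dY^k=\hat b_k(Y)\,dt+dW^k,\qquad Y^k_0=0,\qquad k\notin\Pi.$$
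Both processes are admissible. In each of them, freeze the coordinates outside $\Pi$ at zero, one at a time. The two results coincide. Only the coordinates with $n_j\ge1$ affect $\mathcal R$, there are at most $2s|U|$ of them, and Lemma 6(a) applies at each step. Hence
$$\mathcal R(X)-\mathcal R(Y)\le o_\theta(1)|U|.$$

We bound the same difference from below, row by row. By (5.4), $\mathcal R_k(X)=\frac1{2\tau}\mathbb E\int_0^\tau r_k(X)^2dt$. There are three cases.

- If $k\in U\setminus\Pi$, then $\mathcal R_k(Y)\le0$ by (5.4). Also $\mathcal R_k(X)\ge a$ by Lemma 2 and (5.2).
- If $k\in U\cap\mathcal A_m$, then $\hat S_k\subset\Pi$, so $\hat b_k(Y)=\hat b_k(X)$. The drift of $Y^k$ is $b_k(X)$, and (5.4) gives $\mathcal R_k(Y)\le\mathcal R_k(X)$.
- At most $(1+2s)|U|/M$ rows remain, and each contributes at least $-C$.

Thus $a|U\setminus\Pi|\le(C/M+o_\theta(1))|U|$. Finally, a node of $U\setminus\mathcal A$ is either outside $\Pi$ or heavy. ∎

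**Lemma 8.** *Suppose $|\mathcal A|\le2s^{M+1}|U|$. The number of $k\in U$ having a strong parent outside $\mathcal C_k$ is at most*
$$\frac Ca\Big(|U\setminus\mathcal A|+\frac{|U|}M\Big)+o_\theta(1)|U|.$$

*Proof.* **Step 1: choice of a scale.** Let $V$ be the set of nodes of $U$ that are light, active and in $H^\circ$. By (T2), a light node outside $H^\circ$ belongs to $\hat S_k$ for more than $2Ms^{M+2}$ active nodes $k$. There are at most $s|\mathcal A|/(2Ms^{M+2})\le|U|/M$ such nodes. Hence $|U\setminus V|\le|U\setminus\mathcal A|+C|U|/M$.

Distances are measured in $H^\circ$. Call $A\subset V$ *regular* at scale $\rho$ if the relation $\mathrm{dist}\le\rho$ is transitive on $A$. It then partitions $A$ into classes. An irregular set contains a pair at distance in $(\rho,2\rho]$.

Put $A_k=Q_k\cap V$. Each $A_k$ has fewer than $2s^2$ pairs. So for some $\rho\in\{2,4,\dots,2^M\}$, at most $2s^2|U|/M$ of the sets $A_k$, $k\in U$, are irregular. Fix this $\rho$. Call $k$ *good* if $k\in V$ and $A_k$ is regular. The number $m_0$ of nodes of $U$ that are not good satisfies
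$$m_0\le|U\setminus\mathcal A|+C|U|/M.$$

**Step 2: replicas.** Freeze the coordinates outside $V$ at $z\sim\gamma$, and let those in $V$ solve (1.1) from zero. Take copies $X^{(1)},X^{(2)},\dots$ of this process, with the same $z$ and independent Brownian motions.

For a regular set $A$, define two admissible processes $X_A$ and $Y_A$. Both equal $z$ outside $V$ and zero on $V\setminus A$. On $A$, the process $X_A$ equals $X^{(1)}$, while $Y_A$ uses a different copy on each class.

A subset $B\subset A$ is regular, and freezing $A\setminus B$ at zero turns $Y_A$ into a process with the law of $Y_B$. Put $\delta_B=\prod_{i\in B}\delta_i$ and
$$\Lambda_k(B)=\delta_B\mathcal R_k(X_B)-\delta_B\mathcal R_k(Y_B).$$
For good $k$, inclusion–exclusion gives
$$\mathcal R_k(X_{A_k})-\mathcal R_k(Y_{A_k})=\sum_{B\subset A_k}\Lambda_k(B).\tag{5.5}$$

For every $k\in U$ and regular $B$, we have $|\Lambda_k(B)|\le C$, and $\Lambda_k(B)=0$ unless $B\subset A_k$ and $B$ has at least two classes. Moreover, for regular $B$ with $|B|\le2s$,
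$$\sum_{k\in U}\Lambda_k(B)=\delta_B\mathcal R(X_B)-\delta_B\mathcal R(Y_B)=o_\theta(1).\tag{5.6}$$
To see this, take $i,j$ in different classes of $B$. Their distance exceeds two, and all moving coordinates lie in $V\subset H^\circ$. So $\delta_B\mathcal R$ is a signed sum of at most $4^s$ terms covered by Lemma 6(b).

Now sum (5.5) over good $k$. At most $4^s|U|$ sets $B$ occur. For each of them apply (5.6), and subtract the terms of the nodes that are not good. Each such node has at most $4^s$ nonzero terms in total. This gives
$$\sum_{k\text{ good}}\big(\mathcal R_k(X_{A_k})-\mathcal R_k(Y_{A_k})\big)\le Cm_0+o_\theta(1)|U|.\tag{5.7}$$

**Step 3: parents in $V$.** Let $k$ be good, and let the class of $k$ use $X^{(1)}$. Since $k$ is active, this class contains $\hat S_k\cap V$. So $\hat b_k(X_{A_k})=\hat b_k(Y_{A_k})$. Coordinate $k$ has drift $b_k(X_{A_k})$ in both processes. By (5.4), the term of $k$ in (5.7) equals
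$$\frac1{2\tau}\,\mathbb E\int_0^\tau\big(f_k(X_{A_k})-f_k(Y_{A_k})\big)^2dt\ge0.$$

Suppose that $k$ has a strong parent $j\in V$ outside its class. The difference inside the square is a function of at most $2s$ variables. Each is a coordinate of $z$, or a moving coordinate with its own Brownian motion. The derivative in the variable $Y^j_{A_k}$ has $\|\cdot\|_*$-norm at least $\kappa$. By Lemma 2 and (5.2), the term is at least $a$.

By (5.7), at most $(Cm_0+o_\theta(1)|U|)/a$ good nodes have such a parent. For every other good $k$, all strong parents in $V$ are within distance $2^M$, hence in $\mathcal C_k$.

**Step 4: parents outside $V$.** Discard also the at most $2sm_0$ nodes of $\bigcup_{j\in U\setminus V}Q_j$. Let $k$ be a remaining good node, and let $j\notin V$ be a strong parent of $k$. Either $j\notin U$ or $k\notin Q_j$, so $\partial_kr_j=0$. If $j\notin\hat S_k$, then $F_{kj}=\partial_jf_k$, whose norm is at least $\kappa$. For small $\theta$, (T3) forces $\{j,k\}\in\mathcal E$. In either case $j\in\mathcal C_k$. ∎

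*Proof of Theorem 1.* Take $U=\{k:\hat S_k\ne S_k\}$. By Lemma 4, a round returns $S_k$ whenever $S_k\subset\mathcal C_k$. In particular, correct rows stay correct, and $\hat S_k$ is never a strict superset of $S_k$. By (H3), the hypothesis of Lemma 7 holds at every round.

By (T1) and Lemmas 7 and 8, the number of wrong rows after the round is at most
$$\Big(\frac C{a^2M}+o_\theta(1)\Big)|U|.$$
Choose $M$ large, then $\theta$ small, so that this is at most $|U|/2$. After $\lfloor\log_2d\rfloor+1$ rounds no row is wrong.

It remains to count operations. By Lemma 5, $\alpha_{jk}\ge\theta'$ implies $F_{jk}\not\equiv0$, hence $j\in Q_k$ or $k\in Q_j$. Thus $\sum_j|N_j|\le5sd$ and $\sum_j|N_j|^2\le5sd^2$. The first step of a round therefore costs $O(d^3n)$ operations. The sets $\mathcal C_k$ have bounded size, so the other steps cost $O(d^2+dn)$. ∎

### 5.3 Proof of Theorem 2 (error bound)

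Here $\kappa$ is a free parameter. Apply Lemma 8 with $U=\mathcal A=[d]$; its proof does not use (H3). For suitable $M$ and $\theta$, all but $\kappa d$ rows have all their strong parents in $\mathcal C_k$.

For such a row, let $S$ consist of $k$ and its strong parents. The difference between $f_k$ and $f_k(x_S,0)$ is negligible as $\kappa\to0$, by Lemma 1. We have $s\lambda\le\kappa$, and we may take $\varepsilon\le\kappa$. Comparing the chosen set with $S$ in (5.3) gives $\mu((\hat b_k-b_k)^2)=o_\kappa(1)$. Then (P2), with $m=2s$, gives $\|\hat b_k-b_k\|_*=o_\kappa(1)$.

Every other row has error at most $2L$. The average error is at most $o_\kappa(1)+2L\kappa$, which is below $\epsilon$ for small $\kappa$. ∎

### 5.4 Proof of Theorem 3 (hardness)

Fix $s\ge2$; constants here may depend on $s$. Put $N=p^3$, $d=p+(p+2)N$ and $T=d^{1/4}\sim p$.

**Step 1: a parity in path space.** Choose $\varphi\in C_c^\infty(\mathbb R)$ and $\chi\in C_c^\infty((0,1))$ with $\varphi(0)\varphi'(0)\chi(1/2)\ne0$. Let
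$$\psi(t,x)=\chi'(t)\varphi(x)+\chi(t)\big(\tfrac12\varphi''(x)-x\varphi'(x)\big).$$
Scale $\chi$ so that $|\chi\varphi|\le1/8$ and $|\psi|\le1/8$. For independent processes $dx^j=-x^jdt+dW^j$, $j\in[p]$, Itô's formula gives
$$\xi^j_t:=\chi(t)\varphi(x^j_t)-\int_0^t\psi(u,x^j_u)\,du=\int_0^t\chi(u)\varphi'(x^j_u)\,dW^j_u.$$
So $\xi^j$ is a martingale starting at zero and bounded by $1/4$, whatever $x^j_0$ is.

Given a parity sample $\sigma$, tilt the law of each $x^j$ on $[0,1]$ by $1+\sigma_j\xi^j_1$. Averaged over $\sigma$, the joint tilt is $1+\frac12\prod_{j\in S}\xi^j_1$. By Girsanov's theorem, in the filtration of the paths, this adds to $x^j$, $j\in S$, the drift
$$u^j_t=\frac{\chi(t)\varphi'(x^j_t)\prod_{l\in S\setminus\{j\}}\xi^l_t}{2+\prod_{l\in S}\xi^l_t}.\tag{5.8}$$
The other coordinates get no extra drift. Start from $x=0$ and repeat this tilt on the windows $[mP,mP+1]$, $m\ge0$, with a fresh sample each time. The period $P$ is defined next. The resulting process is generated without knowing $S$.

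**Step 2: a clock and a memory.** Fix a smooth $2\pi$-periodic function $v_0$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,5]$. Let $v=v_0+(1-v_0)/\log d$. For $z\in\mathbb C$ write $\vartheta=\arg z\in[0,2\pi)$, and consider
$$\dot z=\mathrm i\,v(\vartheta)z,\quad z_0=1,\qquad\dot y^j=-y^j+e^{-\vartheta}\psi(\vartheta,x^j),\quad y^j_0=0.$$
Let $P\ge3\log d$ be the period of $z$. Within a window, $\vartheta$ is the time since its start. We always have $|y^j|\le1/8$, and $|y^j|\le e^{1-P}$ at the start of a window. Hence, within a window,
$$\xi^j=\chi(\vartheta)\varphi(x^j)-e^\vartheta y^j+O(d^{-3}).$$
Substituting this expression without its remainder, and $t=\vartheta$, in (5.8) gives an autonomous drift for $x^j$.

Use $z-e^{\mathrm i/2}$ as the clock variable, and write all equations in the form (1.1). Multiply the interaction terms by a smooth cutoff equal to one on $\{1/2\le|z|\le2\}$ and supported in a slightly larger annulus. For $x^j$, also use a cutoff equal to one on $\{\max_{l\in S}|y^l|\le1/4\}$ and supported in a slightly larger cube. The interaction terms then have $O(s)$ variables, and their derivatives are bounded independently of $d$.

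**Step 3: unit noise.** Replace each of the $p+2$ real clock and memory variables by the average of a block of $N$ coordinates. Each coordinate of a block has the same starting point and interaction term as the variable it replaces, and its own Brownian motion.

This is a system (1.1) in dimension $d$. It satisfies (H1′) with $L=L(s)$, because the weights of an average sum to one. Among the coordinates $x^1,\dots,x^p$, the edges are exactly the pairs of distinct elements of $S$. Their derivatives at the origin equal a nonzero constant depending only on $s$. So, for a suitable $\kappa(s)$, finding the strong edges reveals $S$.

**Step 4: simulation.** Generate $x$ as in Step 1, and drive the blocks by their equations, which do not involve $S$. This law differs from that of Step 3 only in the drifts of $x^j$, $j\in S$.

The block averages solve the equations of Step 2 with noise of size $N^{-1/2}$. In the coordinates $(|z|,\int_0^\vartheta du/v(u))$, with the angle lifted, the noiseless clock has constant velocity. On the annulus this change of coordinates has first and second derivatives $O(\log^2d)$, and its inverse is Lipschitz. By Itô's formula and Doob's inequality, the clock error on $[0,T]$ is
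$$O_{\mathbb P}\big(\sqrt{T/N}\,\log^2d\big)=O_{\mathbb P}(p^{-1}\log^2p).$$
The memories $y^j$, $j\in S$, solve stable linear equations with Lipschitz inputs, so they obey the same bound.

With probability tending to one, the two drifts therefore differ by less than $p^{-3/4}$ throughout $[0,T]$. Stop when the difference reaches this level. Girsanov's theorem and Pinsker's inequality bound the total variation distance by $o(1)+p^{-3/4}\sqrt{sT}=o(1)$.

Given the samples, the simulated system has additive noise and a drift that is Lipschitz in the state and in the integrals defining the $\xi^j$. By Girsanov's theorem, an Euler scheme with polynomially small step produces the required observations up to total variation $o(1)$. This scheme does not involve $s$. Running the assumed algorithm on its output recovers $S$ with probability at least $2/3-o(1)$. ∎

### 5.5 Deviation bounds

We prove Lemma 3.

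*(P1).* By (5.1),
$$\mu(e^{|x_i|})\le\frac{e^L}n\sum_{t=1}^n\exp\big(|Z^i_t|\wedge h^{-1}\big).$$
The right side has mean at most $3e^L$. It is an $e^{L+1/h}n^{-1/2}$-Lipschitz function of the Gaussian vector $(Z^i_t)_{t\le n}$, whose covariance has norm at most $2$. Gaussian concentration and a union bound give (P1). On this event, each coordinate is clipped at a fraction at most $C_0e^{-1/h}$ of the times.

*(P2).* Fix $g$, depending on $x_J$ with $|J|=m\le\Gamma$, and put $\bar g=g^2\wedge1$. By (P1), for small $h$, at least half of the times $t\le n$ satisfy $|X^J_{t-1}|_\infty\le L_m$. Lemma 2 then gives
$$\frac1n\sum_t\mathbb E[\bar g(X_t)\mid\mathcal F_{t-1}]\ge c_m\gamma(\bar g)^2.$$
Clipping changes the empirical mean of $\bar g$ by at most $mC_0e^{-1/h}$. By Azuma's inequality, $\mu(\bar g)\ge c_m\gamma(\bar g)^2-\varepsilon/2$ holds on (P1), outside an event of probability $e^{-n\varepsilon^2/32}$.

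By the compactness used in Lemma 1, it suffices to have this bound on a finite net of tame functions for each $J$. The size of the net does not depend on $d$, and there are at most $(d+1)^\Gamma$ sets $J$. A union bound gives (P2).

*(P3).* Let $P_t$ be the semigroup of (1.1). By the Markov property,
$$\mathbb E[\zeta_0(t)\mid\mathcal F_t]=h^{-p}\big(\varphi_0(P_h-I)\varphi_1\cdots(P_h-I)\varphi_p\big)(X_t).\tag{5.9}$$
By (5.1), the image of an envelope under $P_t$ is bounded by an envelope. For $g$ tame of order $2m\le18$, iterating Dynkin's formula gives
$$P_hg=\sum_{l<m}\frac{h^l}{l!}\mathcal L^lg+\int_0^h\frac{(h-t)^{m-1}}{(m-1)!}P_t\mathcal L^mg\,dt.$$

Consider expansions $\sum_{l=0}^8h^lg_l+h^9\tilde g$, where $g_l$ is tame of order $18-2l$ and independent of $h$, and $\tilde g$ is bounded by an envelope. They are preserved by the multipliers and, by the last formula, by $P_h-I$. The latter raises the leading power of $h$ by one and applies $\mathcal L$ to the leading coefficient. Since $p\le8$, (5.9) equals $w1(X_t)$ up to $h$ times an envelope.

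The conditional second moment of $\zeta_0(t)$ is at most $h^{-16}$ times an envelope. So clipping at $h^{-17}$ changes the conditional mean by at most $h$ times an envelope.

Average over $t$ and use (P1). The times at which no coordinate of these envelopes or of $w1$ exceeds $1/h$ contribute an error of at most $Ch$. The other times contribute at most $Ch^{-C}e^{-1/h}$. For small $h$, the average conditional mean is thus within $\varepsilon/2$ of $\mu(w1)$.

The clipped variables are bounded and $\mathcal F_{t+1}$-measurable, so Azuma's inequality controls the remaining deviation. Each monomial involves at most four indices and their fits. There are therefore $O(d^{4s})$ monomials, with a constant independent of $d$. A union bound completes the proof. ∎
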